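\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Rmax}{R^\Sigma_{\mathrm{max}}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{A Short Proof of the Capacity of Finite-Field Multi-Way Relay
Channels with Pairwise Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the multi-way relay channel with an additive-noise
finite-field uplink and a discrete memoryless downlink, in which each
message is known to one or two users and is wanted by all the others.
Ong, Johnson, and Kellett found its capacity region by arranging the
message symbols in a table and shuffling them until every user can solve
for the symbols it lacks. We give a short, self-contained proof of their
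theorem that needs no such arrangement. Each user assigns a random label
to everything it knows, and the relay decodes and forwards the sum of the
labels. Two union bounds then give achievability. We also prove the
converse, allowing the users to use feedback. As the scheme ignores how
the messages overlap, it also yields the optimal source-channel rate of
this channel for finite-alphabet memoryless sources with any correlation.
\end{abstract}

\section{Introduction}

We study a network in which $L$ users exchange messages with the help of
one relay. The relay hears the finite-field sum of the users' inputs plus
noise, and it reaches the users over a broadcast channel.

The capacity region for \emph{independent} messages and finite-field
downlinks was found by Ong, Johnson, and Kellett~\cite{ojk11}. Their
scheme can lose rate when two users \emph{share} a message. Ong et
al.~\cite{oljk13} handled sharing among three users, and Ong, Johnson, and
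Kellett~\cite{ojk13} then obtained the capacity region for pairwise
sharing among any number of users, with a general downlink. We know of no
other proof of this last result.

In this paper, we prove it with a coding function whose definition takes
one line and whose analysis takes three.

\subsection{The Challenge: One Function That Serves All Users}

In functional-decode-forward, the relay decodes a function of the messages
and broadcasts it. The function has to be a sum of terms that the users
can compute separately, so that the uplink can deliver it. Its rate can be
no higher than the uplink capacity. It also has to let every user complete
its own partial knowledge of the messages.

The proof in~\cite{ojk13} meets these demands symbol by symbol. It lays
the messages out in a table with $L$ rows and $\binom{L}{2}$ blocks,
derives three properties of the table, and runs a shuffling algorithm. It
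then shows that the algorithm terminates and leaves each user with
linearly independent equations. The uplink is time-shared among the
blocks, using a coding lemma quoted from~\cite{oljk13}.

We observe that a user only has to tell the true message tuple apart from
the other tuples that agree with what it knows. A function that rarely
takes the same value on two given tuples does this for all users at once,
and a sum of random labels, one from each user, is such a function. It
replaces the table, the algorithm, the independence argument, and the
time-sharing. We prove the uplink step and the converse directly, and so
rely only on the weak law of large numbers and on standard
inequalities~\cite{ct06}.

The tools are known ones. Random labeling is Cover's random
binning~\cite{cover75}, and a sum of random table entries is known in
computer science as tabulation hashing~\cite{zobrist70,cw79}. Random
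linear codes go back to Elias~\cite{elias55}, and their use for decoding a
sum to K\"orner and Marton~\cite{km79} and Nazer and Gastpar~\cite{ng07}.
The closest scheme we know is that of Nam, Chung, and Lee~\cite{ncl11} for
single-source multicast networks with orthogonal outgoing links, where
nodes map their data at random into a structured code and receivers decode
sums. Related results are known for source exchange over deterministic
networks~\cite{mtd10} and for multi-way relaying with
deterministic~\cite{oj12} or orthogonal~\cite{tloj12} uplinks. On the
downlink we search only among the candidates consistent with a user's side
information, as in~\cite{tuncel06,osb08,tloj12} and in~\cite{ojk13}
itself, using Shannon's threshold test~\cite{shannon57}. Our contribution
is to show that these tools together make the construction
in~\cite{ojk13} unnecessary for the capacity theorem.

\section{Main Results}

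\subsection{Channel Model}

The users are nodes $1,\dotsc,L$, with $L\ge2$, and the relay is node~$0$.
Node $i$ sends $X_i$ and receives $Y_i$. The uplink is
\begin{equation}
Y_0=X_1+\dotsb+X_L+N_0 \label{eq:uplink}
\end{equation}
over a finite field $\FF$ of order $F$, where the noise $N_0$ has any
distribution. The downlink is any channel $p(y_1,\dotsc,y_L|x_0)$ with
finite alphabets. The two links are memoryless and independent: given the
messages, the past, and the current inputs, $N_0$ and $(Y_1,\dotsc,Y_L)$
are drawn independently from their respective laws. Logarithms are to
base~2.

For each set $\mathcal I\subseteq\{1,\dotsc,L\}$ of size one or two, there
is a message $W_{\mathcal I}$ of rate $R_{\mathcal I}\ge0$, known to the
users in $\mathcal I$. For $n$ channel uses, $W_{\mathcal I}$ consists of
$\lceil nR_{\mathcal I}\rceil$ bits, and all message bits are independent
and uniform. We write $\bs R$ for the tuple of rates, $\bs W$ for the
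tuple of all messages, and
$\bs W^{(a)}\triangleq(W_{\mathcal I}:a\in\mathcal I)$ for the part known
to user~$a$.

\subsection{Results}

A block code of length $n$ operates as follows:
\begin{itemize}
\item At time $t$, user $a$ sends $X_a[t]$, a function of $\bs W^{(a)}$
and $Y_a[1],\dotsc,Y_a[t-1]$.
\item At time $t$, the relay sends $X_0[t]$, a function of
$Y_0[1],\dotsc,Y_0[t-1]$.
\item At the end, user $a$ estimates $\bs W$ from $\bs W^{(a)}$ and
$\bs Y_a\triangleq(Y_a[1],\dotsc,Y_a[n])$.
\end{itemize}
Let $\Pe$ be the probability that at least one estimate is wrong. We call
$\bs R$ achievable if there are codes with arbitrarily small $\Pe$.
Define\footnote{Equation (4) of~\cite{ojk13} prints $\min$ in place of
$\max$. The text there, and the proof, show that $\max$ is meant.}
\begin{equation}
R^\Sigma_a\triangleq\sum_{\mathcal I:\,a\notin\mathcal I}R_{\mathcal I},
\qquad \Rmax\triangleq\max_a R^\Sigma_a .
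\end{equation}

The result that we reprove is the following.

\begin{theorem}[Ong, Johnson, and Kellett~\cite{ojk13}]\label{thm:main}
Suppose that
\begin{equation}
\Rmax<\log F-H(N_0) \label{eq:c1}
\end{equation}
and that, for some $p(x_0)$,
\begin{equation}
R^\Sigma_a<I(X_0;Y_a)\quad\text{for every user }a. \label{eq:c2}
\end{equation}
Then $\bs R$ is achievable. Conversely, every achievable $\bs R$ satisfies
\eqref{eq:c1} and \eqref{eq:c2}, for some $p(x_0)$, with $\le$ in place
of~$<$.
\end{theorem}

Section~\ref{sec:function} defines the coding function, and
Section~\ref{sec:proof} proves the theorem. Appendix~\ref{sec:sources},
which the proof does not need, extends the argument to correlated sources.

\section{The Construction of a Random Coding Function}\label{sec:function}

Fix a positive integer $k$. For each user $a$ and each possible value $v$
of $\bs W^{(a)}$, draw a \emph{label} $\phi_a(v)$ uniformly from $\FF^k$,
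all labels being independent. The function that the relay will decode is
\begin{equation}
\bs f(\bs w)\triangleq\phi_1(\bs w^{(1)})+\dotsb+\phi_L(\bs w^{(L)}).
\label{eq:f}
\end{equation}
We need just one property of it.

\begin{lemma}\label{lem:collision}
If $\bs w'\ne\bs w$, then $\Pr\{\bs f(\bs w')=\bs f(\bs w)\}=F^{-k}$.
\end{lemma}

\begin{IEEEproof}
The tuples differ in some message, and some user $b$ knows that message.
So the label $\phi_b(\bs w'^{(b)})$ occurs exactly once in
$\bs f(\bs w')-\bs f(\bs w)$. It is uniform and independent of the other
terms, and hence the difference is uniform on $\FF^k$.
\end{IEEEproof}

\begin{remark}
The function in~\cite{ojk13} is explicit, has the least possible length,
and can be inverted by each user without error. Ours is random, will be
slightly longer, and may fail with vanishing probability. None of these
differences matters for Theorem~\ref{thm:main}.
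\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Given that $\bs W=\bs w$, user $a$ knows from the outset that $\bs w$ lies
in the \emph{candidate set}
$\mathcal D_a\triangleq\{\bs w':\bs w'^{(a)}=\bs w^{(a)}\}$. Rounding adds
less than one bit to each message, so
\begin{equation}
2^{nR^\Sigma_a}\le|\mathcal D_a|\le c\,2^{nR^\Sigma_a}, \label{eq:size}
\end{equation}
where $\log c$ is the number of messages.

\subsection{The Converse}

This is the usual cut-set argument, which is omitted in~\cite{ojk13}. Take
a code with $\Pe\le\epsilon\le1/2$, and let $H_2$ be the binary entropy
function. Since $\bs W^{(a)}$ is a function of $\bs W$, Fano's inequality
and \eqref{eq:size} give
\begin{align}
I(\bs W;\bs Y_a)&\ge I(\bs W;\bs Y_a|\bs W^{(a)})\nonumber\\
&\ge(1-\epsilon)\,nR^\Sigma_a-H_2(\epsilon). \label{eq:fano}
\end{align}
We bound the left side in two ways.

For the uplink, let $Z_t$ be the outputs at all nodes before time~$t$, and
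let $V_t\triangleq(Y_1[t],\dotsc,Y_L[t])$. As $Z_t$ determines $X_0[t]$,
we have $I(\bs W;V_t|Z_t)=0$. As $(\bs W,Z_t)$ determines all inputs at
time $t$, we have $H(Y_0[t]\,|\,\bs W,Z_t,V_t)=H(N_0)$. By the chain rule,
\begin{align}
I(\bs W;\bs Y_a)&\le I(\bs W;Z_{n+1})
=\sum_{t=1}^n I(\bs W;Y_0[t]\,|\,Z_t,V_t)\nonumber\\
&\le n\,[\log F-H(N_0)]. \label{eq:cut1}
\end{align}

For the downlink, $Y_a[t]$ depends on $\bs W$ and the past only through
$X_0[t]$. The chain rule, data processing, and concavity give
\begin{equation}
I(\bs W;\bs Y_a)\le\sum_{t=1}^n I(X_0[t];Y_a[t])\le nI(X_0;Y_a),
\label{eq:cut2}
\end{equation}
where the law $p(x_0)$ of $X_0$ is the average of the laws of
$X_0[1],\dotsc,X_0[n]$. This law is the same for all~$a$.

Now combine \eqref{eq:fano}--\eqref{eq:cut2}, divide by $n\ge1$, and let
$\epsilon\to0$ along a sequence of codes for which $p(x_0)$ converges.
Such a sequence exists by compactness. Mutual information is continuous in
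$p(x_0)$, so the converse follows.

\subsection{Achievability}

Let $\bs R$ and $p(x_0)$ satisfy \eqref{eq:c1} and \eqref{eq:c2}, and
write $I_a\triangleq I(X_0;Y_a)$. Choose $\eta>0$ such that
\begin{equation}
\Rmax+3\eta\le\log F-H(N_0),\quad R^\Sigma_a+2\eta\le I_a \label{eq:eta}
\end{equation}
for all $a$, and let $k$ be the integer with
\begin{equation}
2^{n(\Rmax+\eta)}\le F^k<F\,2^{n(\Rmax+\eta)}. \label{eq:k}
\end{equation}
The code consists of three independent random parts, revealed to all
nodes:
\begin{itemize}
\item the labels of Section~\ref{sec:function};
\item a uniformly distributed $n\times k$ matrix $G$ over $\FF$;
\item a length-$n$ word $\bs x_0(\bs s)$ for each $\bs s\in\FF^k$, all
letters being drawn independently from $p(x_0)$.
\end{itemize}

Fix a message tuple $\bs w$, and put $\bs s\triangleq\bs f(\bs w)$. We
analyze one \emph{round}, made up of $n$ uplink uses followed by $n$
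downlink uses, and then overlap several rounds. Probabilities are taken
over the code and the channel, and $p(\cdot)$ applied to vectors denotes
the product law. The $o(1)$ terms vanish as $n\to\infty$ and do not depend
on~$\bs w$.

\subsection*{1) The relay recovers $\bs s$ from the uplink}

User $a$ sends $G\phi_a(\bs w^{(a)})$. By \eqref{eq:uplink} and
\eqref{eq:f}, the relay receives $\bs Y_0=G\bs s+\bs N_0$. Let
$\mathcal T$ be the set of noise vectors whose probability is at least
$2^{-n(H(N_0)+\eta)}$. Then $|\mathcal T|\le2^{n(H(N_0)+\eta)}$, and
$\Pr\{\bs N_0\notin\mathcal T\}=o(1)$ by the law of large numbers.

The relay picks any $\hat{\bs s}$ with $\bs Y_0-G\hat{\bs s}\in\mathcal T$,
or $\hat{\bs s}=\bs 0$ if there is none. It can err only if
$\bs N_0\notin\mathcal T$, or if $G\bs u+\bs N_0\in\mathcal T$ for some
nonzero $\bs u\in\FF^k$. For each such $\bs u$, the vector $G\bs u$ is
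uniform on $\FF^n$ and independent of $\bs N_0$, so $G\bs u+\bs N_0$ is
uniform too. By the union bound, \eqref{eq:eta}, and \eqref{eq:k},
\begin{equation}
\Pr\{\hat{\bs s}\ne\bs s\}\le o(1)+F^{k-n}|\mathcal T|
\le o(1)+F\,2^{-n\eta}. \label{eq:relay}
\end{equation}

\subsection*{2) Each user recovers $\bs w$ from the downlink}

The relay sends $\bs x_0(\hat{\bs s})$. Say that a word $\bs x$
\emph{passes} at user $a$ if
\begin{equation}
p(\bs Y_a|\bs x)\ge2^{n(I_a-\eta)}\,p(\bs Y_a).
\end{equation}
User $a$ outputs any $\bs w'\in\mathcal D_a$ for which
$\bs x_0(\bs f(\bs w'))$ passes, and declares an error if there is none.

We analyze the system in which the relay always sends $\bs x_0(\bs s)$. It
agrees with the real system unless $\hat{\bs s}\ne\bs s$, an event that is
covered by \eqref{eq:relay}. Condition on the labels for the moment. The
letter pairs of $(\bs x_0(\bs s),\bs Y_a)$ are independent with law
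$p(x_0)p(y_a|x_0)$, so $\bs x_0(\bs s)$ passes with probability $1-o(1)$
by the law of large numbers. For $\bs s'\ne\bs s$, the word
$\bs x_0(\bs s')$ is independent of $\bs Y_a$, and
$\mathbb E[p(\bs y|\bs x_0(\bs s'))]=p(\bs y)$ for every $\bs y$. By
Markov's inequality, it passes with probability at most
$2^{-n(I_a-\eta)}$.

Now average over the labels. A candidate $\bs w'\ne\bs w$ has
$\bs f(\bs w')=\bs s$ with probability $F^{-k}$, by
Lemma~\ref{lem:collision}. Its word therefore passes with probability at
most
\begin{equation}
F^{-k}+2^{-n(I_a-\eta)}\le2\cdot2^{-n(R^\Sigma_a+\eta)},
\end{equation}
where we have used \eqref{eq:eta} and \eqref{eq:k}. By the union bound and
\eqref{eq:size}, user $a$ errs with probability at most
\begin{equation}
o(1)+2c\,2^{-n\eta}. \label{eq:user}
\end{equation}

Adding \eqref{eq:relay} and the $L$ bounds \eqref{eq:user}, we see that a
round fails with probability $o(1)$, whatever $\bs w$ is.

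\subsection*{3) The rounds are overlapped}

We finish with standard block transmission~\cite{ceg79}. Choose an integer
$B$ so large that $(1+1/B)\bs R$ still satisfies \eqref{eq:c1} and
\eqref{eq:c2}, and design the round for these larger rates. Run $B$ rounds
over $B+1$ blocks of $n$ channel uses, with round $b$ using the uplink in
block $b$ and the downlink in block $b+1$. Idle links carry a fixed
symbol. Since
\begin{equation}
B\lceil n(1+1/B)R_{\mathcal I}\rceil\ge\lceil(B+1)nR_{\mathcal I}\rceil,
\end{equation}
these rounds can carry messages of rates $\bs R$, padded with zeros if
necessary. For every value of the messages, the error probability averaged
over the code is at most $B\cdot o(1)$. After averaging over the messages
too, we conclude that some realization of the code has
$\Pe\le B\cdot o(1)$. Letting $n\to\infty$ with $B$ fixed completes the
proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

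\begin{remark}
The proof never uses $|\mathcal I|\le2$. Theorem~\ref{thm:main} therefore
holds as stated when every nonempty set $\mathcal I$ of users shares a
message.
\end{remark}

\section{Conclusions}

We have reproved the capacity theorem for the multi-way relay channel with
a finite-field uplink, a discrete memoryless downlink, and pairwise
message sharing. It suffices for the relay to decode a sum of random
labels, and the sharing pattern then enters the error analysis only
through the number of candidates that each user must rule out.

\appendices

\section{The Same Scheme is Optimal for Correlated Sources}
\label{sec:sources}

Let $S=(S_1,\dotsc,S_L)$ have any distribution on a finite product
alphabet $\mathcal S$. Let $\bs W$ now consist of $m$ independent copies
of $S$, and let $\bs W^{(a)}$ be the $m$ copies of $S_a$. The channel and
the form of the codes are unchanged. Call $\kappa>0$ an achievable
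\emph{source-channel rate} if there are codes with $n\le\kappa m$ and
arbitrarily small $\Pe$.

\begin{theorem}\label{thm:sources}
The rate $\kappa$ is achievable if, for some $p(x_0)$ and every user $a$,
\begin{equation}
H(S|S_a)<\kappa\min\{\log F-H(N_0),\,I(X_0;Y_a)\}. \label{eq:sources}
\end{equation}
Conversely, every achievable $\kappa$ satisfies \eqref{eq:sources}, for
some $p(x_0)$ and every $a$, with $\le$ in place of~$<$.
\end{theorem}

\begin{IEEEproof}
Choose $\kappa'\in(0,\kappa)$ and $\gamma>0$ such that the numbers
$R^\Sigma_a\triangleq(H(S|S_a)+\gamma)/\kappa'$ satisfy \eqref{eq:c1} and
\eqref{eq:c2}. In one round, send $m$ copies of $S$ with
$n=\lceil\kappa'm\rceil$, and use the candidate sets
\begin{equation*}
\mathcal D_a\triangleq\big\{\bs w':\bs w'^{(a)}=\bs w^{(a)},\
p(\bs w'|\bs w^{(a)})\ge2^{-nR^\Sigma_a}\big\}.
\end{equation*}
Then $|\mathcal D_a|\le2^{nR^\Sigma_a}$. Since
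$nR^\Sigma_a\ge m(H(S|S_a)+\gamma)$, the law of large numbers shows that
$\bs W\in\mathcal D_a$ with probability $1-o(1)$.
Lemma~\ref{lem:collision} still holds, because two different tuples differ
in some user's part. Parts 1) and 2) of Section~\ref{sec:proof} therefore
apply to every $\bs w$ that lies in all its candidate sets, and a round
fails with probability $o(1)$. Fix $B$ with $(1+1/B)\kappa'<\kappa$ and
overlap $B$ rounds. This sends $Bm$ copies of $S$ in $(B+1)n$ channel
uses, which is at most $\kappa Bm$ for large $m$. Some realization of the
code has $\Pe\le B\cdot o(1)$.

For the converse, Fano's inequality replaces \eqref{eq:fano} by
\begin{equation*}
I(\bs W;\bs Y_a)\ge mH(S|S_a)-\epsilon m\log|\mathcal S|-H_2(\epsilon).
\end{equation*}
The bounds \eqref{eq:cut1} and \eqref{eq:cut2} hold for any distribution
of $\bs W$. Divide by $m$, use $n\le\kappa m$, and let $\epsilon\to0$ as
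before.
\end{IEEEproof}

Suppose in particular that $Y_a=X_0+N_a$ over $\FF$, and that none of
$N_0,\dotsc,N_L$ is uniform. A uniform $X_0$ maximizes all the
$I(X_0;Y_a)$ at once, so the infimum of the achievable $\kappa$ is
\begin{equation}
\max_a\frac{H(S|S_a)}{\log F-\max\{H(N_0),H(N_a)\}}.
\end{equation}
This expression is the lower bound in~\cite{oljk13} (for $L=3$) and
in~\cite[Thm.~1]{ot16}. Those papers show that it is tight for certain
classes of sources and channels, and Ong and Timo~\cite[Sec.~VI]{ot16}
list the remaining cases as open. Theorem~\ref{thm:sources} shows that it
is tight for every finite-alphabet memoryless source.

\end{document}
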